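# The Exact Scope of the Projection Formula for Proto-Derivatives of Partial Subgradient Mappings

Claude

*Autonomous unpublished manuscript*

Let $f=g\circ F$ with $g$ convex and $F$ of class $C^2$, under a partial constraint qualification. For piecewise-$C^2$ functions $g$ with a regularly described domain, Poliquin and Rockafellar obtained the proto-derivatives of the partial subgradient mapping of $f$ by projection, assuming that the full subgradient mapping is proto-differentiable. We show that this assumption is superfluous. More generally, we give three conditions on a convex function $g$ at a point that yield proto-differentiability of both mappings, and the projection formula, for every qualified $F$. The conditions are also necessary for this at interior points of $\operatorname{dom}g$. At boundary points they are necessary once an $\ell_1$ term is admitted alongside $g$.

*Keywords:* Variational analysis, partial subgradient mappings, proto-derivatives, second-order epi-derivatives, amenable functions, piecewise-$C^2$ functions

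*Mathematics Subject Classification:* Primary 49J52, 49J53; Secondary 90C31

## 1. Introduction

Rates of change of stationary points in parametric optimization are described by generalized derivatives of set-valued mappings. We work with the proto-derivative of Rockafellar [14]. For a mapping $\Gamma$ and $\bar z\in\Gamma(\bar w)$, consider the sets $t^{-1}[\operatorname{gph}\Gamma-(\bar w,\bar z)]$. Their outer limit as $t\searrow0$ is the graph of a mapping $\Gamma'^{+}_{\bar w,\bar z}$. If the inner limit is the same, $\Gamma$ is *proto-differentiable* at $\bar w$ for $\bar z$, and this mapping is denoted by $\Gamma'_{\bar w,\bar z}$.

Throughout, $g$ is a lower semicontinuous (lsc), proper, convex function on $\mathbb R^m$, the mapping $F:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R^m$ is $C^2$, and $f=g\circ F$. For $x=(x_1,x_2)$, let $\partial f(x)$ be the set of limiting subgradients of $f$ at $x$, and $\partial_1f(x)$ that of $f(\cdot,x_2)$ at $x_1$. Fix $\bar x$ with $\bar u=F(\bar x)\in\operatorname{dom}g$. The constraint qualification
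$$y\in N_{\operatorname{dom}g}(\bar u),\quad \nabla_1F(\bar x)^*y=0\quad\Longrightarrow\quad y=0 \tag{1.1}$$
makes $f$ strongly amenable in $x_1$ with compatible parameterization in $x_2$. It implies, for $x$ near $\bar x$,
$$\partial_1f(x)=\operatorname{proj}_1\partial f(x)=\nabla_1F(x)^*\partial g(F(x)), \tag{1.2}$$
where $\operatorname{proj}_1$ is the projection onto $\mathbb R^{n_1}$.

The question is whether derivatives can be projected too. Say that $f$ obeys the *projection rule* at $x$ if $\partial f$ and $\partial_1f$ are proto-differentiable at $x$ for all elements of $\partial f(x)$ and $\partial_1f(x)$, respectively, and for all $v_1\in\partial_1f(x)$ and all $\xi$,
$$(\partial_1f)'_{x,v_1}(\xi)=\bigcup\big\{\operatorname{proj}_1(\partial f)'_{x,v}(\xi)\ \big|\ v\in\partial f(x),\ \operatorname{proj}_1v=v_1\big\}. \tag{1.3}$$
Levy and Rockafellar [6] proved this rule for piecewise linear-quadratic $g$. Poliquin and Rockafellar extended it to *piecewise-$C^2$* functions. For these, $\operatorname{dom}g$ is a finite union of closed sets $D_i$, and $g$ agrees on $D_i$ with a function $g_i$ that is $C^2$ on an open set containing $D_i$.

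**Theorem 1.1.** [10, Thm. 1.4] *Let $g$ be piecewise-$C^2$ and let (1.1) hold. Suppose that*

(a) *near $\bar u$, $\operatorname{dom}g$ is given by finitely many $C^2$ equations and inequalities that satisfy the Mangasarian-Fromovitz condition at $\bar u$;*

(b) *$\partial f$ is proto-differentiable at $\bar x$ for every $v\in\partial f(\bar x)$.*

*Then for $x$ near $\bar x$, $\partial_1f$ is proto-differentiable at $x$ for every $v_1\in\partial_1f(x)$, and (1.2) and (1.3) hold.*

Hypothesis (b) was verified there when the pieces $D_i$ are polyhedral, by means of [1]. Later work gives other cases. Liu and Pan [7] drop convexity but keep polyhedral pieces. Mohammadi and Sarabi [8] treat convex outer functions that are parabolically regular, parabolically epi-differentiable and Lipschitz relative to their domain. For definable prox-regular functions, see Ouyang and Milzarek [9]. These results concern $\partial f$.

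Partial mappings have been studied mainly when $g$ is an indicator function. For $C^2$-cone reducible sets, Gfrerer and Mordukhovich [4] estimate the graphical derivative under Robinson stability. Their estimates are exact under extra assumptions, such as polyhedrality of the reduced cone or strict complementarity. Exact formulas for polyhedral sets are in [3] and [2]. We know of no earlier result that determines which outer functions obey the rule.

Say that $g$ has the *projection property* at $\bar u$ if $g\circ F$ obeys the projection rule at $\bar x$ for all $n_1,n_2,F,\bar x$ with $F(\bar x)=\bar u$ that satisfy (1.1). To characterize this property, put
$$C=\partial g(\bar u),\qquad C(w)=\{y\in C\mid w\in N_C(y)\},$$
and for $y\in C$ define
$$\Delta_{t,y}(w)=\frac{g(\bar u+tw)-g(\bar u)-t\langle y,w\rangle}{t^2},\qquad q_y(w)=\liminf_{t\searrow0,\ w'\to w}\Delta_{t,y}(w').$$
Thus $q_y$ is half the second subderivative. The function $g$ is *twice epi-differentiable* at $\bar u$ for $y$ if $\Delta_{t,y}$ epi-converges to $q_y$ as $t\searrow0$. Indicator functions are denoted by $\delta$, and tangent cones by $T$.

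**Definition 1.2.** The function $g$ is *facially regular* at $\bar u$ if the following conditions hold.

(R1) Near each of its points, $C$ coincides with a polyhedral convex set.

(R2) $g$ is twice epi-differentiable at $\bar u$ for every $y\in C$, and for every $w$ the function $y\mapsto q_y(w)$ is finite and continuous on $C(w)$.

(R3) For all $y\in C$, $e\in T_C(y)$ and $w\in N_C(y)\cap e^\perp$, one has $\partial(q_y+\delta_{e^\perp})(w)=\partial q_y(w)+\mathbb Re$.

Given (R1) and (R2), condition (R3) holds whenever each $q_y$ is Lipschitz on bounded subsets of $N_C(y)$; see Proposition 2.8.

We also obtain the derivatives in terms of the data. Put $J=\nabla F(\bar x)$, $H_y=\nabla^2\langle y,F\rangle(\bar x)$ and
$$\Psi_y(\xi)=\tfrac12\langle\xi,H_y\xi\rangle+q_y(J\xi).$$
Let $\Lambda(\xi)$ consist of the $y\in C(J\xi)$ such that $\Psi_y(\xi)\ge\Psi_{y'}(\xi)$ for all $y'\in C$ with $J^*y'=J^*y$.

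**Theorem 1.3.** *Let $g$ be lsc, proper and convex, and let $\bar u\in\operatorname{dom}g$.*

(a) *If $g$ is facially regular at $\bar u$, it has the projection property at $\bar u$. Moreover, under (1.1),*
$$(\partial_1f)'_{\bar x,v_1}(\xi)=\bigcup\big\{\operatorname{proj}_1[H_y\xi+J^*\partial q_y(J\xi)]\ \big|\ y\in\Lambda(\xi),\ \nabla_1F(\bar x)^*y=v_1\big\}. \tag{1.4}$$

(b) *If $\bar u\in\operatorname{int}\operatorname{dom}g$, then $g$ has the projection property at $\bar u$ if and only if it is facially regular there.*

(c) *In every case, $g$ is facially regular at $\bar u$ if and only if the function $\hat g(u,u')=g(u)+\|u'\|_1$ on $\mathbb R^m\times\mathbb R^m$ has the projection property at $(\bar u,0)$.*

Facial regularity is preserved by separable sums (Proposition 2.8). By (c), the facially regular pairs $(g,\bar u)$ therefore form the largest class that contains $(|\cdot|,0)$, is closed under separable sums, and has the projection property.

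By (b), the property fails for the Euclidean norm at $0$ when $m\ge2$, and for the largest eigenvalue where it is multiple. The necessity statements concern the whole rule, including (1.3), and not proto-differentiability alone. The $\ell_1$ term in (c) cannot be omitted (Example 2.12).

Our second theorem removes hypothesis (b) from Theorem 1.1, whatever the shape of the pieces, and weakens both constraint qualifications.

**Theorem 1.4.** *Let $g$ be convex and piecewise-$C^2$, with $D=\operatorname{dom}g$. Suppose there are an open neighborhood $U$ of $\bar u$, a $C^2$ mapping $h=(h_1,\dots,h_r)$ and a constant $\kappa$ such that*
$$D\cap U=\{u\in U\mid h(u)\le0\},\qquad \operatorname{dist}(u,D)\le\kappa\operatorname{dist}(h(u),\mathbb R^r_-)\ \text{ for }u\in U. \tag{1.5}$$
*Then $g$ is facially regular at every point of $D\cap U$. Suppose also that (1.1) holds, or merely that*
$$\operatorname{dist}\big(x_1,\{x_1'\mid F(x_1',x_2)\in D\}\big)\le\kappa\operatorname{dist}(F(x),D)\quad\text{for all $x$ near $\bar x$}. \tag{1.6}$$
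*Then at every $x$ near $\bar x$, (1.2) holds and $f$ obeys the projection rule.*

By Robinson [11], hypothesis (a) of Theorem 1.1 implies (1.5), with equations written as pairs of inequalities, and (1.1) implies (1.6) for a suitable constant. Condition (1.5) is vacuous at interior points of $D$. Some assumption on $D$ is needed, even in the presence of hypothesis (b); see Example 2.11.

Several devices in the proofs come from earlier work. Maximization over multipliers goes back to the second-order chain rule of [13]. Our use of Hoffman's bound [5] plays the part of the multiplier adjustment in [10] and of inner calmness\* in [2]. Regularized minimization is used to construct tangents to subgradient graphs in [4]. Deducing a limit from a finite cluster set is a familiar first-order argument for continuous selections, cf. [16].

## 2. Proof Developments

We assume $C\neq\emptyset$, since otherwise there are no subgradients to consider. The following facts will be used.

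For $y\in C$, the function $\Delta_{t,y}$ is lsc, convex and nonnegative. It vanishes at $0$ and depends affinely on $y$. One has $z\in\partial\Delta_{t,y}(w)$ if and only if $y+tz\in\partial g(\bar u+tw)$. Since $\Delta_{t,y}(w)\ge\langle c-y,w\rangle/t$ for all $c\in C$, we have $q_y=+\infty$ outside $N_C(y)$.

By [15, Thm. 13.40], $g$ is twice epi-differentiable at $\bar u$ for $y$ if and only if $\partial g$ is proto-differentiable there. In that case $q_y$ is convex and $(\partial g)'_{\bar u,y}=\partial q_y$. Since $q_y$ is positively homogeneous of degree 2,
$$z\in\partial q_y(w)\quad\Longrightarrow\quad\langle z,w\rangle=2q_y(w). \tag{2.1}$$
Monotonicity of $\partial g$ gives
$$\langle y'-c,w'\rangle\ge0\quad\text{whenever }t>0,\ y'\in\partial g(\bar u+tw'),\ c\in C. \tag{2.2}$$

We also need the following fact [4, Prop. 2.1].

(E) Let $G$ be $C^1$, let $\Omega$ be closed and convex, and let $G(a)\in\Omega$. Suppose $\operatorname{dist}(\cdot,G^{-1}(\Omega))\le\kappa\operatorname{dist}(G(\cdot),\Omega)$ near $a$. Then $N_{G^{-1}(\Omega)}(a)=\nabla G(a)^*N_\Omega(G(a))$, and each normal $n$ equals $\nabla G(a)^*\mu$ for some $\mu\in N_\Omega(G(a))$ with $|\mu|\le\kappa|n|$.

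An *approach* to $(w,y)$ is a sequence $(t_k,w_k,y_k)\to(0,w,y)$ with $t_k>0$ and $y_k\in\partial g(\bar u+t_kw_k)$. By (2.2) and the closedness of $\operatorname{gph}\partial g$, its existence implies $y\in C(w)$.

Approaches can be described by Minty's parameterization. For $t>0$ and $p\in\mathbb R^m$ there is a unique pair $W_t(p),Y_t(p)$ with
$$W_t(p)+Y_t(p)=p,\qquad Y_t(p)\in\partial g(\bar u+tW_t(p)).$$
Indeed, $\bar u+tW_t(p)$ is the proximal point of $tg$ at $\bar u+tp$. The pair is continuous in $(t,p)$ by [15, Thm. 2.26]. From (2.2) we get $|W_t(p)|\le|p-c|$ for $c\in C$. Any cluster point $(w,y)$ of the pair as $(t,p')\to(0,p)$ has $w+y=p$ and $y\in C(w)$, so $y$ is the projection $P_C(p)$. Hence
$$Y_t(p')\to P_C(p)\quad\text{as }(t,p')\to(0,p). \tag{2.3}$$
Thus for $y\in C(w)$, the approaches to $(w,y)$ are exactly the sequences $(t_k,W_{t_k}(p_k),Y_{t_k}(p_k))$ with $(t_k,p_k)\to(0,w+y)$.

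Let $S(w,y)\subset[-\infty,\infty]$ be the nonempty set of limits of $\langle y_k-y,w\rangle/t_k$ along such approaches. Our first result serves in the proofs of both theorems.

**Proposition 2.1.** *Suppose that $S(w,y)\cap\mathbb R$ is nonempty and finite whenever $y\in C(w)$. Then (R1) and (R2) hold, and $S(w,y)=\{2q_y(w)\}$.*

**Proof.** The set $S(w,y)$ is the cluster set at $(0,w+y)$ of the continuous function $(t,p)\mapsto\langle Y_t(p)-y,w\rangle/t$. The sets $\{(t,p)\mid 0<t<\varepsilon,\ |p-w-y|<\varepsilon\}$ are connected, so $S(w,y)$ is a nested intersection of closed intervals in $[-\infty,\infty]$. It is therefore an interval, and by hypothesis a single real number $s(w,y)$.

In particular, that function is bounded for $(t,p)$ near $(0,w+y)$. By (2.3), $\langle P_C(p)-y,w\rangle=0$ for $p$ near $w+y$. In other words,
$$\langle c-y,w\rangle=0\quad\text{for all $(w',c)$ near $(w,y)$ with }c\in C(w'). \tag{2.4}$$

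*Verification of (R1).* Fix $y\in C$, and let $V$ be the subspace parallel to $\operatorname{aff}C$. The unit vectors in $N_C(y)\cap V$ form a compact set. Every relative boundary point of $C$ has a unit normal in $V$, and $\operatorname{gph}N_C$ is closed. By (2.4) and compactness, there are unit vectors $w^1,\dots,w^l\in N_C(y)\cap V$ (possibly none) and a ball $B$ around $y$ with this property: each relative boundary point $c\in B$ satisfies $\langle c-y,w^i\rangle=0$ for some $i$.

Let
$$P=\{c\in\operatorname{aff}C\mid\langle c-y,w^i\rangle\le0\text{ for all }i\}\supset C,$$
and choose $c_0\in B\cap\operatorname{ri}C$. For $a\in P\cap B$, all these inequalities are strict on the segment $[c_0,a)$. That segment thus misses the relative boundary of $C$, and so $a\in C$. Hence $C\cap B=P\cap B$.

*Verification of (R2).* Fix $y\in C$ and put $K=N_C(y)$. Every sequence $t_k\searrow0$ has a subsequence along which $\Delta_{t_k,y}$ epi-converges [15, Thm. 7.6]. The limit $\phi$ is lsc, convex and nonnegative, with $\phi(0)=0$ and $\operatorname{dom}\phi\subset K$.

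For $w\in K$, take $w_k=W_{t_k}(w+y)$ and $y_k=Y_{t_k}(w+y)$, so that $y_k-y=w-w_k$. The subgradient inequality gives
$$\Delta_{t_k,y}(w_k)\le\langle y_k-y,w_k\rangle/t_k\le\langle y_k-y,w\rangle/t_k\to s(w,y).$$
Hence $\operatorname{dom}\phi=K$.

Let $w\in\operatorname{ri}K$ and $\lambda>0$, and choose $z\in\partial\phi(\lambda w)$. By Attouch's theorem [15, Thm. 12.35], the mappings $\partial\Delta_{t_k,y}$ converge graphically to $\partial\phi$. So there are $w_k\to\lambda w$ and $z_k\to z$ with $y+t_kz_k\in\partial g(\bar u+t_kw_k)$. Then $(\lambda t_k,w_k/\lambda,y+t_kz_k)$ is an approach to $(w,y)$, whence $\langle z,w\rangle=\lambda s(w,y)$.

The continuous convex function $\lambda\mapsto\phi(\lambda w)$ on $[0,1]$ therefore has derivative $\lambda s(w,y)$, and $\phi(w)=s(w,y)/2$. An lsc convex function is determined by its values on the relative interior of its domain, so $\phi$ does not depend on the subsequence. Thus $g$ is twice epi-differentiable for $y$, and $\operatorname{dom}q_y=K$.

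Now let $w\in K$ be arbitrary. For $\nu=1,2,\dots$, let $w^\nu$ minimize $q_y+\frac\nu2|\cdot-w|^2$, and put $z^\nu=\nu(w-w^\nu)\in\partial q_y(w^\nu)$. Comparison with $w$ and lower semicontinuity give $w^\nu\to w$, $q_y(w^\nu)\to q_y(w)$ and $\nu|w-w^\nu|^2\to0$. By (2.1),
$$\langle z^\nu,w\rangle=2q_y(w^\nu)+\nu|w-w^\nu|^2\to2q_y(w).$$
For each $\nu$ there is an approach to $(w^\nu,y)$ with $(y_k-y)/t_k\to z^\nu$. Taking a sufficiently late term of each yields an approach to $(w,y)$, which shows that $s(w,y)=2q_y(w)$.

Finally, let $y^\nu\to y$ in $C(w)$, so that $\langle y^\nu-y,w\rangle=0$. The same diagonal choice, applied to approaches to $(w,y^\nu)$, gives $s(w,y^\nu)\to s(w,y)$. This is the required continuity. □

Next we let the subgradient in the difference quotient move. Note that under (R1), $C$ coincides with $y+T_C(y)$ near each $y\in C$.

**Proposition 2.2.** *Assume (R1) and (R2). Let $t_k\searrow0$ and $c_k\to y$ with $c_k\in C$.*

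(a) *If $w_k\to w$, then $\liminf_k\Delta_{t_k,c_k}(w_k)\ge q_y(w)$.*

(b) *If $c_k\in C(w)$ for all $k$, there exist $w_k\to w$ with $\limsup_k\Delta_{t_k,c_k}(w_k)\le q_y(w)$.*

**Proof.** Fix $\theta\in(0,1)$. For large $k$, (R1) gives $c_k'=y+(c_k-y)/\theta\in C$. Then
$$\Delta_{t_k,c_k}=(1-\theta)\Delta_{t_k,y}+\theta\Delta_{t_k,c_k'}\ge(1-\theta)\Delta_{t_k,y}.$$
Letting $k\to\infty$ and then $\theta\searrow0$ proves (a).

For (b), choose $y_0\in\operatorname{ri}C(w)$ and put $y_\theta=(1-\theta)y+\theta y_0$. For large $k$, the point $c_k''=y_0+\theta^{-1}(1-\theta)(y-c_k)$ lies in $C(w)$, and $y_\theta=(1-\theta)c_k+\theta c_k''$. Thus $(1-\theta)\Delta_{t_k,c_k}\le\Delta_{t_k,y_\theta}$.

The upper epi-limit of $\Delta_{t_k,c_k}$ at $w$ is therefore at most $q_{y_\theta}(w)/(1-\theta)$. This bound tends to $q_y(w)$ as $\theta\searrow0$, by (R2). The upper epi-limit is attained along some sequence $w_k\to w$ [15, Prop. 7.2]. □

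**Proposition 2.3.** *Let $g$ be facially regular at $\bar u$, and let $(t_k,w_k,y_k)$ be an approach to $(w,y)$. Along a subsequence one can write $y_k=c_k+t_kz_k$ with*
$$c_k\in C(w),\qquad z_k\to z\in\partial q_y(w),\qquad\Delta_{t_k,c_k}(w_k)\to q_y(w).$$

**Proof.** We pass to subsequences without comment. Start with $c_k=P_C(y_k)\to y$ and $\zeta_k=(y_k-c_k)/t_k$. Then $\zeta_k\in N_C(c_k)$ and $\zeta_k\in\partial\Delta_{t_k,c_k}(w_k)$. By (R1) we may take the cone $N_C(c_k)$ to be independent of $k$.

Suppose that $|\zeta_k|\to\infty$ and $\zeta_k/|\zeta_k|\to d$. The vector $w'=(1+|w|)d$ lies in that cone. By Proposition 2.2(b) and (R2), there are $w_k'\to w'$ with $\Delta_{t_k,c_k}(w_k')$ bounded above for large $k$. But
$$\Delta_{t_k,c_k}(w_k')\ge\langle\zeta_k,w_k'-w_k\rangle\to\infty,$$
because $\langle d,w'-w\rangle\ge1$. So $\zeta_k$ is bounded.

We now move $c_k$ onto a suitable face. Let $K=N_C(y)$ be generated by $b_1,\dots,b_l$, and put $a_k=(c_k-y)/t_k\in T_C(y)$. We may assume that $\langle b_i,a_k\rangle$ is bounded for $i$ in an index set $I$, and tends to $-\infty$ for $i\notin I$. By Hoffman's bound [5], the vectors $a_k$ are at bounded distance from the polyhedral cone
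$$E=\{a\in T_C(y)\mid\langle b_i,a\rangle=0\text{ for }i\in I\}.$$
Replace $a_k$ by its projection onto $E$, and redefine $c_k=y+t_ka_k$ and $\zeta_k=(y_k-c_k)/t_k$. We still have $c_k\to y$, and $\langle b_i,a_k\rangle\to-\infty$ for $i\notin I$. The vectors $\zeta_k$ remain bounded, say $\zeta_k\to\zeta$.

Fix $e\in E$ with $\langle b_i,e\rangle<0$ for all $i\notin I$; any late $a_k$ will do. For each fixed $\theta\in\mathbb R$ and all large $k$,
$$c_k+\theta t_ke\in C,\qquad N_C(c_k+\theta t_ke)=\operatorname{cone}\{b_i\mid i\in I\}=K\cap e^\perp. \tag{2.5}$$
Apply (2.2) with $c=c_k+\theta t_ke$, divide by $t_k$ and pass to the limit. This gives $\langle\zeta-\theta e,w\rangle\ge0$ for all $\theta$. Hence $w\in K\cap e^\perp$.

Let $w'\in K\cap e^\perp$. By (2.5), $c_k\in C(w')$ for large $k$. Insert the sequence $w_k'\to w'$ of Proposition 2.2(b) into the subgradient inequality for $\zeta_k$. Together with Proposition 2.2(a), this yields
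$$q_y(w')-\langle\zeta,w'-w\rangle\ge\limsup_k\Delta_{t_k,c_k}(w_k)\ge\liminf_k\Delta_{t_k,c_k}(w_k)\ge q_y(w).$$
The choice $w'=w$ shows that $\Delta_{t_k,c_k}(w_k)\to q_y(w)$. General $w'$ shows that $\zeta\in\partial(q_y+\delta_{e^\perp})(w)$.

By (R3), $\zeta=z+\theta e$ with $z\in\partial q_y(w)$ and $\theta\in\mathbb R$. Replace $c_k$ by $c_k+\theta t_ke$, which lies in $C(w)$ by (2.5), and put $z_k=\zeta_k-\theta e$. This changes $\Delta_{t_k,c_k}(w_k)$ only by $-\theta\langle e,w_k\rangle\to0$. □

The constraint qualifications will enter only through the following multiplier property.

(M) There is $\kappa$ such that, for all $x$ near $\bar x$:

- each $v\in\partial f(x)$ equals $\nabla F(x)^*y$ for some $y\in\partial g(F(x))$ with $|y|\le\kappa(1+|v|)$;
- each $v_1\in\partial_1f(x)$ equals $\nabla_1F(x)^*y$ for some $y\in\partial g(F(x))$ with $|y|\le\kappa(1+|v_1|)$.

By convexity of $g$, the vectors $\nabla F(x)^*y$ and $\nabla_1F(x)^*y$ with $y\in\partial g(F(x))$ always belong to $\partial f(x)$ and $\partial_1f(x)$. Hence (M) implies (1.2).

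**Proposition 2.4.** *Let $g$ be facially regular at $\bar u$ and let (M) hold. Then $f$ obeys the projection rule at $\bar x$, and (1.4) holds.*

**Proof.** Put $R_y(\xi)=H_y\xi+J^*\partial q_y(J\xi)$. The proof rests on three claims.

**Claim 2.5.** *Let $x_k=\bar x+t_k\xi_k$ with $t_k\searrow0$ and $\xi_k\to\xi$. Let $y_k\in\partial g(F(x_k))$ converge to $y$. Let $\pi$ be the identity or $\operatorname{proj}_1$, and suppose that $\pi[\nabla F(x_k)^*y_k-J^*y]/t_k\to\eta$. Then $\eta\in\pi R_y(\xi)$ and $y\in\Lambda(\xi)$.*

**Proof of Claim 2.5.** With $w_k=(F(x_k)-\bar u)/t_k\to w=J\xi$, we have an approach to $(w,y)$. Decompose $y_k$ as in Proposition 2.3. Then
$$[\nabla F(x_k)^*y_k-J^*y]/t_k=H_y\xi+J^*z+J^*(c_k-y)/t_k+o(1).$$
The vectors $(c_k-y)/t_k$ lie in the polyhedral cone $T_C(y)\cap w^\perp$, whose image under $\pi J^*$ is closed. Thus $\eta=\pi[H_y\xi+J^*(z+a)]$ for some $a$ in that cone. Since $a$ is normal at $w$ to $\operatorname{dom}q_y=N_C(y)$, we have $z+a\in\partial q_y(w)$. So $\eta\in\pi R_y(\xi)$.

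Let $y'\in C$ satisfy $J^*y'=J^*y$. The gradient of $\langle y'-y,F\rangle$ vanishes at $\bar x$, so Taylor's formula gives
$$\langle y'-y,w_k\rangle/t_k\to\tfrac12\langle\xi,(H_{y'}-H_y)\xi\rangle.$$
For large $k$ we have $2c_k-y\in C$ by (R1), and
$$\Delta_{t_k,2c_k-y}(w_k)+\Delta_{t_k,y'}(w_k)=2\Delta_{t_k,c_k}(w_k)-\langle y'-y,w_k\rangle/t_k.$$
By Proposition 2.2(a), passage to the limit yields
$$q_y(w)+q_{y'}(w)\le2q_y(w)-\tfrac12\langle\xi,(H_{y'}-H_y)\xi\rangle.$$
This says that $\Psi_{y'}(\xi)\le\Psi_y(\xi)$. □

**Claim 2.6.** *Let $y\in\Lambda(\xi)$ and $y'\in\Lambda(\xi')$ satisfy $J^*y=J^*y'$ and $\|H_y\|,\|H_{y'}\|\le\rho$. If $\eta\in R_y(\xi)$ and $\eta'\in R_{y'}(\xi')$, then*
$$\langle\eta'-\eta,\xi'-\xi\rangle\ge-\rho|\xi'-\xi|^2.$$

**Proof of Claim 2.6.** The maximality of $y'$ and the convexity of $q_y$ give
$$\Psi_{y'}(\xi')\ge\Psi_y(\xi')\ge\Psi_y(\xi)+\langle\eta,\xi'-\xi\rangle-\tfrac\rho2|\xi'-\xi|^2.$$
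The outer values are finite by (R2). Add the inequality obtained by exchanging the primed and unprimed elements. □

**Claim 2.7.** *Let $y\in\Lambda(\xi)$, $\eta\in R_y(\xi)$ and $v=J^*y$. Then $(\xi,\eta)$ is in the inner limit of the sets $t^{-1}[\operatorname{gph}\partial f-(\bar x,v)]$.*

**Proof of Claim 2.7.** Choose $\rho$ larger than $\|H_y\|$ and than $\|H_{y'}\|$ for all $|y'|\le\kappa(1+|v|)$. On some closed ball $B$ around $\bar x$,
$$f(x)\ge f(\bar x)+\langle y,F(x)-\bar u\rangle\ge f(\bar x)+\langle v,x-\bar x\rangle-\tfrac\rho2|x-\bar x|^2.$$
Put $p=\eta+2\rho\xi$, and let $x_t$ minimize
$$f(x)-\langle v+tp,x-\bar x\rangle+\rho|x-\bar x|^2$$
over $B$. Comparison with $\bar x$ gives $|x_t-\bar x|\le2t|p|/\rho$. For small $t$ the point $x_t$ is interior to $B$, so
$$v_t=v+tp-2\rho(x_t-\bar x)\in\partial f(x_t).$$

Let $(\xi',\eta')$ be any cluster point of the bounded family $(x_t-\bar x,v_t-v)/t$ as $t\searrow0$. Then $\eta'-\eta=-2\rho(\xi'-\xi)$. By (M) and Claim 2.5, there is $y'\in\Lambda(\xi')$ with $J^*y'=v$, $|y'|\le\kappa(1+|v|)$ and $\eta'\in R_{y'}(\xi')$. Claim 2.6 now forces $(\xi',\eta')=(\xi,\eta)$. □

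By (M) and Claim 2.5 with $\pi$ the identity,
$$(\partial f)'^{+}_{\bar x,v}(\xi)\subset\bigcup\{R_y(\xi)\mid y\in\Lambda(\xi),\ J^*y=v\}.$$
Claim 2.7 shows that $\partial f$ is proto-differentiable, with derivative equal to the right side.

Likewise, Claim 2.5 with $\pi=\operatorname{proj}_1$ shows that $(\partial_1f)'^{+}_{\bar x,v_1}(\xi)$ is contained in the right side of (1.4). By Claim 2.7 and (1.2), every element of that right side is obtained in the inner limit. This proves the proto-differentiability of $\partial_1f$, together with (1.4) and (1.3). □

We turn to ways of recognizing facial regularity.

**Proposition 2.8.** (a) *Conditions (R1) and (R2) imply (R3) if each $q_y$ is Lipschitz on bounded subsets of $N_C(y)$.*

(b) *If $g^i$ is facially regular at $\bar u^i$ for $i=1,2$, then $g^1(u^1)+g^2(u^2)$ is facially regular at $(\bar u^1,\bar u^2)$.*

**Proof.** (a) Put $K=N_C(y)$. Near a given $w\in K\cap e^\perp$ we can write $q_y=\psi+\delta_K$ with $\psi$ finite and convex. For $\psi$, take the infimal convolution of a large multiple of the norm with the restriction of $q_y$ to a ball. The sum rule for polyhedral functions [12, Thm. 23.8] gives
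$$\partial(q_y+\delta_{e^\perp})(w)=\partial\psi(w)+N_K(w)+\mathbb Re=\partial q_y(w)+\mathbb Re.$$

(b) The sets $C$ and $C(w)$ are products. The quotients $\Delta_{t,y}$ are separable sums of nonnegative functions, so they epi-converge to $q_{y^1}(w^1)+q_{y^2}(w^2)$. This gives (R1) and (R2).

For (R3), let $e=(e^1,e^2)\in T_C(y)$. A vector $w\in N_C(y)$ is orthogonal to $e$ only if $w^i\perp e^i$ for both $i$. For such $w$ it follows that
$$\partial(q_y+\delta_{e^\perp})(w)=\partial q_y(w)+(\mathbb Re^1\times\mathbb Re^2).$$
Both $(e^1,0)$ and $(0,e^2)$ are normal to $\operatorname{dom}q_y$ at $w$, so they are recession directions of $\partial q_y(w)$. Every element of $\mathbb Re^1\times\mathbb Re^2$ is a multiple of $e$ plus a nonnegative combination of these two vectors. Hence the right side equals $\partial q_y(w)+\mathbb Re$. □

**Proposition 2.9.** *A convex piecewise-$C^2$ function satisfying (1.5) is facially regular at $\bar u$.*

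**Proof.** By [10, Prop. 2.1], the pieces can be chosen so that
$$\partial g(u)=\operatorname{co}\{\nabla g_i(u)\mid u\in D_i\}+N_D(u)\quad\text{for all }u\in D. \tag{2.6}$$
Working near $\bar u$, we discard the pieces that miss $\bar u$ and the constraints that are inactive there.

Take an approach to $(w,y)$ and put $u_k=\bar u+t_kw_k$. Along a subsequence, the sets $I=\{i\mid u_k\in D_i\}$ and $I'=\{j\mid h_j(u_k)=0\}$ are constant. By (2.6) and (E),
$$y_k=\sum_{i\in I}\lambda_i^k\nabla g_i(u_k)+\sum_{j\in I'}\mu_j^k\nabla h_j(u_k).$$
Here $\lambda^k$ is in the unit simplex, $\mu^k\ge0$, and $|\mu^k|\le\kappa'(1+|y_k|)$ with $\kappa'$ independent of the approach. We may assume that $\lambda^k\to\lambda$ and $\mu^k\to\mu$. Put
$$c_k=\sum_{I}\lambda_i^k\nabla g_i(\bar u)+\sum_{I'}\mu_j^k\nabla h_j(\bar u),\qquad M=\sum_I\lambda_i\nabla^2g_i(\bar u)+\sum_{I'}\mu_j\nabla^2h_j(\bar u).$$
Then $c_k\in C$, $c_k\to y$ and $(y_k-c_k)/t_k\to Mw$. The norm $\|M\|$ is at most a constant $\kappa_y$ that depends on $y$ but not on $w$ or the approach.

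For $i\in I$, the sequence $(t_k,w_k,\nabla g_i(u_k))$ is an approach, so $\nabla g_i(\bar u)\in C(w)$. For $j\in I'$, the equations $h_j(u_k)=h_j(\bar u)=0$ give $\nabla h_j(\bar u)\perp w$. Hence $c_k\in C(w)$, and
$$\langle y_k-y,w\rangle/t_k\to\langle w,Mw\rangle.$$

Consider the following linear system in $(\gamma,d)\in\mathbb R\times\mathbb R^m$:
$$\begin{aligned}\gamma-\langle\nabla g_i(\bar u),d\rangle&=\langle w,\nabla^2g_i(\bar u)w\rangle&&(i\in I),\\ -\langle\nabla h_j(\bar u),d\rangle&=\langle w,\nabla^2h_j(\bar u)w\rangle&&(j\in I').\end{aligned}$$
By Taylor's formula, $\gamma_k=2[g(u_k)-g(\bar u)]/t_k^2$ and $d_k=2w_k/t_k$ satisfy it with errors tending to $0$. The range of a linear mapping is closed, so the system has an exact solution. Fix one, depending only on $(w,I,I')$. Combining the equations with weights $\lambda_i$ and $\mu_j$ gives
$$\langle w,Mw\rangle=\gamma-\langle y,d\rangle. \tag{2.7}$$
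There are only finitely many pairs $(I,I')$, so $S(w,y)$ is a finite subset of $\mathbb R$. Proposition 2.1 gives (R1) and (R2).

For (R3), let $K=N_C(y)$, $w\in\operatorname{ri}K$ and $z\in\partial q_y(w)$. Choose the approach so that $(y_k-y)/t_k\to z$. Then
$$z-Mw=\lim_k(c_k-y)/t_k\in T_C(y)\cap w^\perp=N_K(w)=K^\perp.$$
So $Mw$ is also a subgradient of $q_y$ at $w$, of norm at most $\kappa_y|w|$. Thus $q_y$ is Lipschitz on bounded subsets of $\operatorname{ri}K$. Being lsc and convex, it is Lipschitz on bounded subsets of $K$. Now apply Proposition 2.8(a). □

The last preliminary extracts information about $g$ from the projection rule.

**Proposition 2.10.** *Let $g$ have the projection property at $\bar u$. Then $\partial g$ is proto-differentiable at $\bar u$ for every $y\in C$. Moreover, let $A$ be a matrix with $N_{\operatorname{dom}g}(\bar u)\cap\ker A^*=\{0\}$. If $A^*(y_k-y)/t_k\to\eta$ along an approach to $(w,y)$, then $\eta\in A^*(\partial g)'_{\bar u,y}(w)$.*

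**Proof.** The first assertion follows by taking $F(x_1,x_2)=x_1$.

For the second, let $x_1=(a,b)$ and $x_2=(u,\beta)$, with $b,u\in\mathbb R^m$ and $\beta\in\mathbb R$. Take
$$F(x)=\bar u+Aa+\beta b+u,\qquad\bar x=0.$$
Condition (1.1) holds. The subgradients of $f$ at $x$ are the vectors
$$(A^*c,\ \beta c,\ c,\ \langle b,c\rangle),\qquad c\in\partial g(F(x)). \tag{2.8}$$
At $x_k=t_k(0,0,w_k,1)$ we have $(A^*y_k,t_ky_k)\in\partial_1f(x_k)$. Hence
$$(\eta,y)\in(\partial_1f)'_{0,(A^*y,0)}(\xi)\quad\text{for }\xi=(0,0,w,1).$$

By (1.3), there are $y'\in C$ and an element $(\eta,y,z,\gamma)$ of $(\partial f)'_{0,v}(\xi)$, where $v=(A^*y',0,y',0)$. Realize this element by sequences $t_k'\searrow0$, $x_k'/t_k'\to\xi$ and $y_k'\in\partial g(F(x_k'))$.

The third block of (2.8) gives $(y_k'-y')/t_k'\to z$. The second then gives $y'=y$, and the first gives $\eta=A^*z$. Since $(F(x_k')-\bar u)/t_k'\to w$, we conclude that $z\in(\partial g)'_{\bar u,y}(w)$. □

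**Proof of Theorem 1.3.** For (a), by Proposition 2.4 it suffices to derive (M) from (1.1). Condition (1.1) persists at nearby points of $\operatorname{dom}f$. At such points the chain rule [15, Thm. 10.6] gives $\partial f(x)=\nabla F(x)^*\partial g(F(x))$ and $\partial_1f(x)=\nabla_1F(x)^*\partial g(F(x))$.

It remains to bound the multipliers. Suppose that $x_k\to\bar x$ and $y_k\in\partial g(F(x_k))$ satisfy $|y_k|\ge k(1+|\nabla_1F(x_k)^*y_k|)$. Divide the subgradient inequality by $|y_k|$, noting that $g(F(x_k))$ is bounded below. Any cluster point of $y_k/|y_k|$ is then a unit vector in $N_{\operatorname{dom}g}(\bar u)\cap\ker\nabla_1F(\bar x)^*$. This contradicts (1.1), so (M) holds.

The "if" part of (b) is contained in (a). The "only if" part of (c) follows from (a), Proposition 2.8(b), and the facial regularity of $\|\cdot\|_1$ given by Proposition 2.9.

For the two converses, we first show that $\partial g$ is proto-differentiable at $\bar u$ for every $y\in C$, and that the following holds.

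($*$) If $\Pi$ is an orthogonal projection in $\mathbb R^m$ and $\Pi(y_k-y)/t_k\to\eta$ along an approach to $(w,y)$, then $\eta\in\Pi\,\partial q_y(w)$.

In case (b) we have $N_{\operatorname{dom}g}(\bar u)=\{0\}$, so this is Proposition 2.10 with $A=\Pi$.

In case (c), apply Proposition 2.10 to $\hat g$. The graph of $\partial\hat g$ is a product, so its proto-differentiability gives that of $\partial g$. Let $Aa=(a,a-\Pi a)$. This matrix is admissible, since the normals to $\operatorname{dom}\hat g$ have the form $(n,0)$ and $A^*(n,0)=n$.

Given the approach in ($*$), put $y_k'=\Pi(y_k-y)-(y_k-y)$. These vectors tend to $0$, so eventually they lie in $\partial\|\cdot\|_1(0)$. Then $(t_k,(w_k,0),(y_k,y_k'))$ is an approach for $\hat g$, and
$$A^*(y_k-y,y_k')=\Pi(y_k-y).$$
Proposition 2.10 gives $\eta=z+z'-\Pi z'$ for some $z\in\partial q_y(w)$ and some $z'$. Applying $\Pi$ yields $\eta=\Pi z$, which proves ($*$).

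We now deduce facial regularity. Let $y\in C(w)$. An approach to $(w,y)$ exists, so ($*$) with $\Pi=0$ shows that $\partial q_y(w)\ne\emptyset$. By (2.1), $2q_y(w)$ is a real element of $S(w,y)$. With $\Pi$ the projection onto $\mathbb Rw$, ($*$) and (2.1) show that it is the only real element. Proposition 2.1 gives (R1) and (R2).

In (R3), only the inclusion "$\subset$" needs proof. Let $e\in T_C(y)$ and $\zeta\in\partial(q_y+\delta_{e^\perp})(w)$, and put $p=w+\zeta$. Take $t_k\searrow0$ and $c_k=y+\sqrt{t_k}\,e$, which lies in $C$ for large $k$ by (R1). Let $w_k$ minimize $\Delta_{t_k,c_k}+\frac12|\cdot-p|^2$. Then
$$y_k=c_k+t_k(p-w_k)\in\partial g(\bar u+t_kw_k).$$
By (2.2) with $c=c_k$ we have $|w_k|\le|p|$, so we may assume $w_k\to w'$. This is an approach to $(w',y)$. Hence $w'\in N_C(y)$ and $\langle e,w'\rangle\le0$. On the other hand, (2.2) with $c=y$, divided by $\sqrt{t_k}$, gives $\langle e,w'\rangle\ge0$ in the limit. So $w'\perp e$.

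Apply ($*$) with $\Pi$ the projection onto $e^\perp$. Since $\Pi(y_k-y)/t_k\to\Pi(p-w')$, we get
$$p-w'\in\partial q_y(w')+\mathbb Re\subset\partial(q_y+\delta_{e^\perp})(w').$$
Also $p-w\in\partial(q_y+\delta_{e^\perp})(w)$, so monotonicity forces $w'=w$. Thus $\zeta\in\partial q_y(w)+\mathbb Re$. □

**Proof of Theorem 1.4.** Hypothesis (1.5) applies equally at every point of $D\cap U$, so the first assertion follows from Proposition 2.9. Property (M) also passes to nearby points. By Proposition 2.4, it only remains to verify (M). Under (1.1) this was done above, so assume (1.6).

By (2.6), $g$ has a locally bounded selection of subgradients on $D$, so it is locally Lipschitz relative to $D$. As in Proposition 2.8(a), we have $g=\psi+\delta_D$ near $\bar u$ with $\psi$ finite and convex.

Let $x\in\operatorname{dom}f$ be near $\bar x$, and let $v_1\in\partial_1f(x)$. The sum and chain rules [15, 10.9 and 10.6] give $v_1=\nabla_1F(x)^*y'+n$. Here $y'\in\partial\psi(F(x))$, and $n$ is normal at $x_1$ to $\{x_1'\mid F(x_1',x_2)\in D\}$.

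By (1.6) and (E), $n=\nabla_1F(x)^*y''$ with $y''\in N_D(F(x))$ and $|y''|\le\kappa|n|$. Since $\partial\psi$ is locally bounded, $y=y'+y''\in\partial g(F(x))$ satisfies the bound in (M) for a suitable constant. The same argument applies to $\partial f$, because (1.6) implies $\operatorname{dist}(x,F^{-1}(D))\le\kappa\operatorname{dist}(F(x),D)$. □

We end with examples that delimit the two theorems.

**Example 2.11.** The assumption on the domain in Theorems 1.1 and 1.4 cannot be deleted. Let
$$Q=\{(a,b,c)\mid a\ge\sqrt{b^2+c^2}\},\qquad g=\delta_Q,$$
and let $F$ be the identity, with $x_1=(a,b)$, $x_2=c$ and $\bar x=0$. Then $g$ is piecewise-$C^2$ with one piece, and (1.1) holds. Hypothesis (b) of Theorem 1.1 holds too, because $\Delta_{t,y}$ increases to $\delta_{Q\cap y^\perp}$ as $t\searrow0$.

At $x=t(1,\cos\theta,\sin\theta)$ we have $(-1,\cos\theta)\in\partial_1f(x)$. Taking $t=1-\cos\theta\searrow0$ gives
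$$(0,-1)\in(\partial_1f)'^{+}_{0,(-1,1)}(\xi)\quad\text{for }\xi=(1,1,0).$$
By monotonicity, every $\eta\in(\partial f)'_{0,v}(\xi)$ has $\eta_1+\eta_2\ge0$. So (1.3) fails.

**Example 2.12.** The $\ell_1$ term in Theorem 1.3(c) is needed. Let $g(u)=u^{3/2}+\delta_{\mathbb R_+}(u)$ on $\mathbb R$, with $\bar u=0$. Then $C=\mathbb R_-$, and $g$ is twice epi-differentiable with $q_y=\delta_{\{0\}}$ for all $y\in C$. Condition (R2) fails, since $0\in C(1)$ and $q_0(1)=\infty$.

Yet $g$ has the projection property. Here (1.1) means $\nabla_1F(\bar x)\ne0$, so the set $Z=\{(x,y)\mid y\in\partial g(F(x))\}$ is locally the preimage of $\operatorname{gph}\partial g$ under a submersion. The graphs of $\partial f$ and $\partial_1f$ are the images of $Z$ under the $C^1$ embeddings $(x,y)\mapsto(x,\nabla F(x)^*y)$ and $(x,y)\mapsto(x,\nabla_1F(x)^*y)$. The projection rule follows by differentiating these embeddings.

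**Example 2.13.** Facial regularity goes beyond the piecewise-$C^2$ class. Let
$$g(u)=\max_{|s|\le1}\{su_1+(1-s^2/2)u_2^2\},\qquad\bar u=0.$$
Then $C=[-1,1]\times\{0\}$. For $y=(s,0)\in C$, the quotients $\Delta_{t,y}$ epi-converge to
$$q_y(w)=(1-s^2/2)w_2^2+\delta_{N_C(y)}(w).$$
The lower estimate is immediate. For the upper estimate at $w\in N_C(y)$, use $w'=(stw_2^2,w_2)$ if $w_1=0$, and $w'=w$ otherwise.

By Proposition 2.8(a), $g$ is facially regular at $0$. It is not piecewise-$C^2$. If it were, (2.7) would make $y\mapsto q_y(0,1)$ a selection of finitely many affine functions, whereas this function is strictly concave.
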